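# The number of constraints needed by subspace SQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace SQP method of Lee, Jung, Yuan and Yun linearizes only the most violated equality constraints. We study how few constraints such a method can use. Under the assumptions of that paper, we show that no stepsizes in $(0,1]$ give convergence to a KKT point whose multiplier has more nonzero entries than the number of constraints kept. We then consider minimum-norm problems with $m$ linear constraints, at most $s$ nonzero multipliers, and a Gram matrix of condition number at most $\kappa$. Among deterministic methods that work in the span of the constraint gradients they have evaluated, the optimal worst-case number of gradients is exactly $\min\{m,\lfloor s(\kappa+1)^2/(4\kappa)\rfloor\}$. A new selection rule attains this number, and randomization saves at most a factor of two. Accumulating the most violated constraints one at a time takes at most $4s\kappa$ gradients, and the constant 4 is asymptotically sharp.

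**Keywords** Equality constrained optimization · SQP method · Subspace techniques · Constraint selection · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60 · 65K05

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_j(x)=0,\quad j=1,\dots,m, \tag{1}$$

with continuously differentiable data. Let $g_k$, $c_k$ and $A_k$ be the values at $x_k$ of $\nabla f$, the constraint vector, and $A=[\nabla c_1,\dots,\nabla c_m]$. An SQP method takes its direction from

$$\min_d\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad A_k^Td+c_k=0. \tag{2}$$

Subspace techniques reduce the cost of (2) when $m\ll n$; see, for example, [4]. For large $m$, Lee, Jung, Yuan and Yun [7], building on Yuan [12], also discard all but the most violated constraints. Their direction is a descent direction for the $L_\infty$ penalty function, and their Theorem 4 asserts that every limit point is a KKT point.

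Our first result shows that, under their assumptions, the number of constraints kept must reach the number $s$ of nonzero multipliers (Theorem 1). If the gradients are locally Lipschitz, then $s=m$ after almost every linear perturbation of $f$. On such problems, a run that always discards a constraint cannot satisfy both the hypotheses and the conclusion of [7, Theorem 4].

Selection can thus succeed only when the multiplier is sparse, and the method must then find the constraints that matter. We determine the cost of doing so for the minimum-norm form of (2). Let $\kappa$ bound the condition number of $A_k^TB_k^{-1}A_k$, and put

$$K=\frac{(\kappa+1)^2}{4\kappa}.$$

For methods that stay in the span of the evaluated gradients, we prove the following.

- The optimal deterministic worst-case number of constraint gradients is exactly $\min\{m,\lfloor sK\rfloor\}$. Randomized methods need at least half as many in expectation (Theorems 2 and 4).
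- Adding a most violated constraint at each step, and discarding none, takes at most $4s\kappa$ gradients. For large $s$, $\kappa$ and $m$ it can take $(4-o(1))s\kappa$, which is asymptotically sixteen times the optimum (Theorems 3 and 5).

The closest earlier work concerns sparse approximation, because accumulating the most violated constraints is orthogonal matching pursuit (OMP) [10] applied to the multiplier. Zhang [13] proved recovery by OMP within $O(s\kappa\log(2\kappa))$ steps, and Wang and Shim [11] obtained $\lceil2.8s\rceil$ steps for $\kappa$ very close to one. Theorems 3 and 5 remove the logarithm in the noiseless case and determine the asymptotic constant. Axiotis and Sviridenko [1] obtained approximate solutions with $O(s\kappa)$ nonzero entries by a method that exchanges indices, and proved an $\Omega(s\kappa)$ bound for particular greedy methods.

Mo [9] showed that a restricted isometry constant below $1/\sqrt{s+1}$ is the sharp condition for OMP to finish in $s$ steps. Since $\lfloor sK\rfloor=s$ exactly when $(\kappa-1)/(\kappa+1)<1/\sqrt{s+1}$, our formula extends this threshold to every number of steps and every selection rule. The cited results need only restricted eigenvalues. Theorem 2 uses the whole spectrum, which is natural when the constraint gradients are independent. Lower bounds for constrained problems such as [8] count products with the whole constraint matrix, so they do not address selection.

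Section 2 recalls the method of [7] and defines the model. Section 3 presents the selection rules. Section 4 contains the convergence analysis, Section 5 the worst-case examples, and Section 6 concluding remarks.

## 2 Subspace methods with selected constraints

In [7], the working set $J_k$ consists of the most violated constraints at $x_k$. The step is computed in the span of $g_k$, the stored quasi-Newton vectors, and the gradients indexed by $J_k$. By [7, Eq. (20)], the direction and its multiplier satisfy

$$B_kd_k+A_k\lambda_k^++g_k=0,\qquad (A_k^Td_k+c_k)_{J_k}=0,\qquad \operatorname{supp}\lambda_k^+\subseteq J_k. \tag{3}$$

Then $x_{k+1}=x_k+\alpha_kd_k$. With $\phi(x,\sigma)=f(x)+\sigma\|c(x)\|_\infty$, the stepsize is the largest of $1,\tau,\tau^2,\dots$ such that

$$\phi(x_{k+1},\sigma_k)\le\phi(x_k,\sigma_k)+\eta\alpha_kD_k,\qquad D_k=g_k^Td_k-\sigma_k\|c_k\|_\infty. \tag{4}$$

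Here $\tau\in(0,1)$, $\eta\in(0,\frac12)$, and $\sigma_k=\|\lambda_k^+\|_1+\bar\rho$ with $\bar\rho>0$. It is assumed in [7] that every omitted violation is strictly smaller than $\|c_k\|_\infty$. Under this *gap condition*, $D_k$ is the directional derivative of $\phi$.

For positive definite $B_k$, the substitution $x=B_k^{1/2}d+B_k^{-1/2}g_k$ turns (2) into the model problem

$$\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad c(x)=A^Tx-b=0, \tag{5}$$

without changing multipliers or constraint residuals. Norms without subscripts are Euclidean.

We assume that $A=[a_1,\dots,a_m]$ has full column rank and write $G=A^TA$. The solution is $x_*=-A\lambda_*$, where $\lambda_*$ is the multiplier. For $1\le s\le m$, let $\mathcal P(m,s,\kappa)$ consist of the problems (5), in any dimension, for which $\operatorname{cond}G\le\kappa$ and $\lambda_*$ has at most $s$ nonzero entries.

**Definition 1** A *subspace method* for (5) starts with $J=\emptyset$. It may evaluate the whole vector $c$ at any point of $\operatorname{span}\{a_j:j\in J\}$, as often as it likes. It may also add any index $j$ to $J$, and then receives $a_j$. Its *cost* is the value of $|J|$ when it first reaches $x_*$, and is infinite if it never does.

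The method of [7], started from $x_0=0$ and $\lambda_0=0$, is of this type. Definition 1 also allows unlimited memory and arbitrary steps within the span. Some restriction on the evaluation points is necessary, since $n+1$ unrestricted evaluations of $c$ reveal $A$.

Let $x_J=-A\lambda_J$, with $\operatorname{supp}\lambda_J\subseteq J$, solve (5) with only the constraints in $J$.

**Lemma 1** *Put $u=\lambda_*-\lambda_J$ and $r=c(x_J)$. Then $u$ minimizes $\|Au\|$ subject to $u_j=\lambda_{*,j}$ for $j\notin J$, and*

$$r=Gu,\qquad r_J=0,\qquad \|x_J-x_*\|^2=u^Tr=\sum_{j\notin J}\lambda_{*,j}r_j. \tag{6}$$

*Moreover, $x_*\in\operatorname{span}\{a_j:j\in J\}$ if and only if $\operatorname{supp}\lambda_*\subseteq J$.*

*Proof* The point $x_J$ is the orthogonal projection of $x_*$ onto this span, and $x_J-x_*=Au$. This gives the minimizing property and (6). The last statement follows from the independence of the columns. □

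## 3 A new rule for selecting constraints

The simplest modification of the rule in [7] is to keep every constraint once it has been chosen.

**Algorithm 1** *(Most violated constraint)*

*Step 1* Set $J=\emptyset$.

*Step 2* Compute $r=c(x_J)$. If $r=0$, stop.

*Step 3* Add to $J$ one index that maximizes $|r_j|$, and go to Step 2.

Our new rule accumulates the squared violations of each constraint and selects the constraint when its total reaches a threshold.

**Algorithm 2** *(Accumulated violation)*

*Step 1* Set $J=\emptyset$ and $w_1=\dots=w_m=0$.

*Step 2* Compute $r=c(x_J)$. If $r=0$, stop.

*Step 3* Set $t=\min\{(1-w_j)/r_j^2:r_j\ne0\}$, and replace each $w_j$ by $w_j+tr_j^2$.

*Step 4* Set $J=\{j:w_j=1\}$, and go to Step 2.

Since $r_J=0$, every pass of either algorithm enlarges $J$. Neither algorithm needs to know $s$ or $\kappa$. The weights follow the pricing idea of Bar-Yehuda and Even [2] for covering problems. Comparing the weight of an unknown optimal set with the total weight is also the basis of Clarkson's algorithm [3].

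## 4 Convergence analysis

For problem (1) we use the assumptions of [7].

**Assumption 1** All iterates belong to a compact convex set $\mathcal C$.

**Assumption 2** The matrix $A(x)$ has full column rank on $\mathcal C$.

**Assumption 3** There are $\beta_1,\beta_2>0$ with $\beta_1I\preceq B_k\preceq\beta_2I$ for all $k$.

We first treat working sets of limited size for (1), and then growing working sets for (5).

### 4.1 Case I: Fewer constraints than nonzero multipliers

**Theorem 1** *Let $x_{k+1}=x_k+\alpha_kd_k$ be an infinite sequence satisfying (3) and Assumptions 1–3, with $\alpha_k\in(0,1]$. Suppose that $|J_k|\le p$ and that $J_k$ contains a most violated constraint for every $k$.*

*(i) The sequence does not converge to a KKT point with more than $p$ nonzero multipliers.*

*(ii) Suppose also that every KKT point in $\mathcal C$ has more than $p$ nonzero multipliers, and that (4) holds with bounded $\sigma_k\ge\|\lambda_k^+\|_1+\bar\rho$. Then some limit point is not a KKT point. If $\sigma_k$ is eventually constant, the sequence converges to a point that is not a KKT point.*

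*Proof* By (3) and the assumptions, $d_k$ and $\lambda_k^+$ are bounded, and

$$g_k^Td_k=-d_k^TB_kd_k+c_k^T\lambda_k^+. \tag{7}$$

If $d_k\to0$ and $c_k\to0$ along a subsequence, then any cluster point of $(x_k,\lambda_k^+)$ along it is a KKT pair with at most $p$ nonzero multipliers. Multipliers are unique by Assumption 2. We use this observation in both parts.

(i) Suppose that $x_k\to x_*$, a KKT point whose multiplier $\lambda_*$ has more than $p$ nonzero entries. Then $\liminf\|d_k\|>0$. By (7), there is $\gamma>0$ with $\nabla f(x_*)^Td_k\le-\gamma$ for large $k$. Put $T_k=\sum_{i\ge k}\alpha_i$. Summation gives

$$\gamma T_k\le\nabla f(x_*)^T(x_k-x_*).$$

Hence $0<T_k<\infty$ and $\|x_k-x_*\|=O(T_k)$. Since $\nabla f(x_*)=-A(x_*)\lambda_*$, it follows that

$$\gamma T_k\le-\lambda_*^Tc_k+o(T_k). \tag{8}$$

On the other hand, a most violated constraint is linearized in (3). As $c_k\to0$,

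$$\|c_{k+1}\|_\infty\ge(1-\alpha_k)\|c_k\|_\infty-o(\alpha_k)=\|c_k\|_\infty-o(\alpha_k).$$

Summing from $k$ to infinity yields $\|c_k\|_\infty=o(T_k)$, which contradicts (8).

(ii) Suppose that all limit points are KKT points. Then $c_k\to0$ and $\liminf\|d_k\|>0$, so $g_k^Td_k\le-\gamma<0$ for large $k$. By uniform continuity of $\nabla f$ on $\mathcal C$, there is $\bar\alpha>0$ such that

$$f(x_{k+1})\le f(x_k)-\tfrac12\eta\gamma\alpha_k$$

whenever $k$ is large and $\alpha_k\le\bar\alpha$. For large $k$ with $\alpha_k>\bar\alpha$, the same inequality follows from (4) and $\sigma_k\|c_k\|_\infty\to0$. Thus $\sum\alpha_k<\infty$, and the sequence converges. This contradicts (i).

Finally, (7) gives $-D_k\ge\beta_1\|d_k\|^2+\bar\rho\|c_k\|_\infty$. By the initial observation, the right side is eventually bounded away from zero. If $\sigma_k$ is eventually constant, (4) therefore gives $\sum\alpha_k<\infty$. The sequence converges, and by (i) its limit is not a KKT point. □

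**Corollary 1** *Let $\nabla f$ and $A$ be locally Lipschitz, and let $p<m$. For almost every $v\in\mathbb R^n$, the problem with objective $f(x)+v^Tx$ satisfies the hypothesis on KKT points in Theorem 1(ii), for every $\mathcal C$ satisfying Assumption 2.*

*Proof* An exceptional $v$ equals $-\nabla f(x)-A(x)\lambda$, where $c(x)=0$, $A(x)$ has full rank, and $\lambda_j=0$ for some $j$. For each $j$, these pairs $(x,\lambda)$ form a $C^1$ manifold of dimension $(n-m)+(m-1)=n-1$. Its image under a locally Lipschitz map has measure zero. □

**Example 1** Take $f=\frac12\|x\|^2$, $c=x-b$, $x_0=0$, and $|J_k|=p<m=n$. Let the $b_j>0$ be linearly independent over the field $\mathbb Q(\tau)$. Take $B_k=I$. This is what damped L-BFGS produces when both Lagrangian gradients in the secant vector use the same multiplier, as is customary.

The point $x_k+d_k$ equals $b$ on $J_k$ and zero elsewhere. By induction, $c_j(x_k)=-\omega_{kj}b_j$, where $\omega_{kj}\in[0,1]\cap\mathbb Q(\tau)$ and $\sum_j\omega_{kj}\ge m-p$. Nonzero violations never tie, so the gap condition holds and backtracking always terminates. Assumptions 1–3 hold as well, yet

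$$\|c_k\|_\infty\ge(1-p/m)\min_jb_j\quad\text{for all }k.$$

The proof in [7] treats the $o(\alpha)$ term in its Eq. (26) as uniform in $k$. This fails when the gap between the largest violation and the omitted ones tends to zero. The secant vector printed in [7] uses two different multipliers and can produce other matrices than those of Example 1. Theorem 1 covers them whenever they satisfy Assumption 3.

### 4.2 Case II: Growing working sets

We now turn to (5), with $\operatorname{cond}G\le\kappa$. Let $\mu$ be the smallest eigenvalue of $G$, and put $L=\kappa\mu$. The first result also covers approximately sparse multipliers.

**Theorem 2** *Let $S$ be any set of $s$ indices, let $\zeta$ be the norm of the part of $\lambda_*$ outside $S$, and let $\theta\in(0,1)$. The first working set of Algorithm 2 with*

$$\|\lambda_J-\lambda_*\|\le\sqrt K\,\zeta/\theta$$

*has at most $sK/(1-\theta)^2$ elements. In particular, the cost of Algorithm 2 on $\mathcal P(m,s,\kappa)$ is at most $\min\{m,\lfloor sK\rfloor\}$.*

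*Proof* Let $u$ and $r$ be as in Lemma 1. From $(G-\mu I)(LI-G)\succeq0$ we get

$$(L+\mu)u^Tr\ge\|r\|^2+\mu L\|u\|^2\ge2\sqrt{\mu L}\,\|u\|\|r\|.$$

This is the Kantorovich bound $u^Tr\ge\|u\|\|r\|/\sqrt K$. Since $r_J=0$ and $u$ agrees with $\lambda_*$ outside $J$, we also have

$$u^Tr\le\|u\|\|r_S\|+\zeta\|r\|.$$

Therefore, as long as $\|u\|>\sqrt K\zeta/\theta$,

$$\|r_S\|^2\ge\frac{(1-\theta)^2}{K}\|r\|^2.$$

Each such pass through Step 3 places at least the fraction $(1-\theta)^2/K$ of the added weight on $S$. All weights lie in $[0,1]$, and those in $J$ equal one. When the stated accuracy is first reached, we thus have

$$|J|\le\sum_{j=1}^mw_j\le\frac K{(1-\theta)^2}\sum_{j\in S}w_j\le\frac{sK}{(1-\theta)^2}.$$

For the last assertion, take $S\supseteq\operatorname{supp}\lambda_*$, so that $\zeta=0$, and let $\theta\to0$. □

The next proof combines the usual one-step estimate for greedy approximation [5] with Hardy's inequality [6, Theorem 327]. The latter states that if $\varphi\ge0$ and $\Phi(t)=\int_0^t\varphi$, then

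$$\int_0^\infty\bigl(\Phi(t)/t\bigr)^2dt\le4\int_0^\infty\varphi(t)^2dt. \tag{9}$$

**Theorem 3** *The cost of Algorithm 1 on $\mathcal P(m,s,\kappa)$ is at most $4s\kappa$.*

*Proof* List the nonzero values $|\lambda_{*,j}|$ as $\ell_1\le\ell_2\le\cdots$. Starting at zero, lay out consecutive intervals of lengths $\ell_i^2$. Let $\varphi=1/\ell_i$ on the $i$-th interval and $\varphi=0$ afterwards. Then $\varphi$ and $\Phi(t)/t$ are nonincreasing, and $\int\varphi^2\le s$.

A sum of some of the $\ell_i$ is the integral of $\varphi$ over the corresponding intervals. Hence, for every $J$,

$$\sum_{j\notin J}|\lambda_{*,j}|\le\Phi\Bigl(\sum_{j\notin J}\lambda_{*,j}^2\Bigr). \tag{10}$$

Let $J$ be the working set after $k$ additions, and put $t_k=\|x_J-x_*\|^2/\mu$. By Lemma 1, $t_k\ge\|u\|^2\ge\sum_{j\notin J}\lambda_{*,j}^2$. So (6) and (10) give

$$\mu t_k\le\|r\|_\infty\Phi(t_k).$$

If $j$ is added next, a move along $a_j$ alone can reduce the squared error by $r_j^2/\|a_j\|^2$. Thus $\mu(t_k-t_{k+1})\ge\|r\|_\infty^2/L$. Whenever $t_k>0$, the two estimates yield

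$$1\le\kappa(t_k-t_{k+1})\Bigl(\frac{\Phi(t_k)}{t_k}\Bigr)^2\le\kappa\int_{t_{k+1}}^{t_k}\Bigl(\frac{\Phi(t)}t\Bigr)^2dt.$$

Summing over $k$ and applying (9) completes the proof. □

This proof uses only $L\ge\max_j\|a_j\|^2$ and the bound $\|Au\|^2\ge\mu\|u\|^2$ for vectors supported on $J\cup\operatorname{supp}\lambda_*$. It therefore applies with restricted eigenvalues too.

## 5 Worst-case examples

We first show that no deterministic subspace method improves on the bound for Algorithm 2, even by one gradient.

**Theorem 4** *Let $N=\min\{m,\lfloor sK\rfloor\}$.*

*(i) Every deterministic subspace method has cost at least $N$ on some problem in $\mathcal P(m,s,\kappa)$. On that problem, every point it reaches with at most $N-s$ gradients satisfies $\|x-x_*\|\ge\|x_*\|/\sqrt2$.*

*(ii) Every randomized subspace method has expected cost at least $N/2$ on some problem in $\mathcal P(m,s,\kappa)$.*

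*Proof* (i) Note that $N\ge s$. Let $e_0,\dots,e_m$ be orthonormal. For a set $S\subseteq\{1,\dots,N\}$ of size $s$, put $\bar e=s^{-1}\sum_{j\in S}e_j$ and

$$a_j=\begin{cases}e_0+\sqrt N(e_j-\bar e),&j\in S,\\ e_0+\sqrt N\,e_j,&j\le N,\ j\notin S,\\ \sqrt N\,e_j,&j>N.\end{cases}$$

Let $b_j=1$ for $j\le N$ and $b_j=0$ otherwise. Then $x_*=e_0=s^{-1}\sum_{j\in S}a_j$.

If $N=s$, then $G=NI$. Otherwise the normalized indicator vectors of $S$ and of $\{1,\dots,N\}\setminus S$ span an invariant subspace, on which $G$ has the matrix

$$\begin{pmatrix}s&\sqrt{s(N-s)}\\ \sqrt{s(N-s)}&2N-s\end{pmatrix}.$$

Its trace is $2N$ and its determinant is $sN$. All other eigenvalues of $G$ equal $N$, which lies between these two. Hence $\kappa'=\operatorname{cond}G$ satisfies

$$\frac{(\kappa'+1)^2}{4\kappa'}=\frac{(2N)^2}{4sN}=\frac Ns\le K.$$

So $\kappa'\le\kappa$. The problem belongs to $\mathcal P(m,s,\kappa)$, and its multiplier has support $S$.

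For $j\notin S$, neither $a_j$ nor $A^Ta_j$ depends on $S$, and $b$ does not depend on $S$ either. Until the method requests an index of $S$, everything it sees is therefore independent of $S$. Run it with these answers until it has requested $N-s$ indices from $\{1,\dots,N\}$, or forever if it requests fewer. Choose $S$ among the remaining indices. By Lemma 1, the method must still request all of $S$, so its cost is at least $N$.

Before it requests an index of $S$, its points have the form $x=\sum_{j\notin S}y_ja_j$. With $y=\sum_{j\le N,\,j\notin S}y_j$, the Cauchy–Schwarz inequality gives

$$\|x-e_0\|^2=(1-y)^2+N\sum_{j\notin S}y_j^2\ge(1-y)^2+y^2\ge\tfrac12.$$

(ii) Let $N'=\lfloor\min\{K,m/s\}\rfloor$. Take the orthogonal sum of $s$ problems from (i), each with $N'$ constraints and a support of size one. Complete it to $m$ constraints by orthogonal columns of norm $\sqrt{N'}$ with zero right sides. The resulting problem is in $\mathcal P(m,s,\kappa)$.

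Choose the support index of each block uniformly and independently. Fix the random choices of the method and the supports of all blocks but one. The order of the requests in the remaining block is then fixed until its support index is hit. The expected number of requests in that block is at least $(N'+1)/2$. Hence the average cost is at least $s(N'+1)/2\ge N/2$, and some choice of supports attains this bound. □

We next show that Theorem 3 is asymptotically sharp. In the example, each useful constraint that Algorithm 1 selects sets off a long series of violated constraints with zero multipliers.

**Theorem 5** *For every $\epsilon>0$ and all sufficiently large $s$ and $\kappa$, there are an $m$ and a problem in $\mathcal P(m,s,\kappa)$ on which Algorithm 1 has cost at least $(4-\epsilon)s\kappa$, however ties are broken.*

*Proof* We first fix $s\ge2$ and numbers $\ell_1>\dots>\ell_s>0$. Write $\ell$ for their vector.

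*Parameters.* For a small $\xi>0$, define

$$M_i=\sum_{l\ge i}\ell_l,\qquad Q_i=\sum_{l\ge i}\ell_l^2,\qquad F_i=\frac{Q_i+(s-i)\xi}{M_i}.$$

For $i<s$, put

$$\bar F_i=\frac{F_iM_i}{M_{i+1}},\qquad \pi_i=\ell_i-F_i,\qquad h_i=\xi+\pi_i\ell_i,$$

$$q_i=-\pi_ie_i+(F_i-F_{i+1})\sum_{l>i}e_l\in\mathbb R^s.$$

Direct calculation and telescoping give

$$q_i^T\ell=\xi,\qquad \Bigl(\ell+\sum_{i\le i'<s}q_{i'}\Bigr)_l=F_i\quad(l\ge i). \tag{11}$$

For sufficiently small $\xi$ and all $i<s$,

$$\pi_i>0,\qquad F_i>F_{i+1},\qquad \frac{\bar F_i(\xi+\pi_i^2)}{(1-\xi)h_i}<F_i. \tag{12}$$

Indeed, at $\xi=0$ the number $F_i$ is a weighted average of $\ell_i$ and $F_{i+1}\le\ell_{i+1}$, which gives the first two inequalities. The third then reduces to $\ell_i^2<Q_i$.

Fix such a $\xi$ and define

$$z_i(t)=\frac{h_i}{1+\pi_i^2t},\qquad I_i=\int_0^{1/\xi}z_i(t)^2dt=\frac{h_i^2}{\xi+\pi_i^2}.$$

For a small $\nu>0$, let $n_i=\lfloor(1-\xi)I_i/(\nu\bar F_i^2)\rfloor$. Choose points

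$$1/\xi=t_{i0}>t_{i1}>\dots>t_{in_i}=0$$

that split $I_i$ into $n_i$ equal parts, and put $\Delta_{ij}=t_{i,j-1}-t_{ij}$. Since $z_i$ is decreasing, $\Delta_{ij}$ decreases with $j$.

As $\nu\to0$ the mesh tends to zero, so $\Delta_{ij}z_i(t_{i,j-1})^2=(1+o(1))I_i/n_i$ uniformly in $j$. For small $\nu$ it follows that

$$\nu\bar F_i\le\sqrt{\nu\Delta_{ij}}\;z_i(t_{i,j-1})\le\frac{\nu\bar F_i}{1-\xi}. \tag{13}$$

*The problem.* There are main constraints $1,\dots,s$, and auxiliary constraints $(i,j)$ for $i<s$ and $1\le j\le n_i$. Let $W$ have the rows $\sqrt{\Delta_{ij}}\,q_i^T$, and set

$$A=\begin{pmatrix}\sqrt\nu\,I&0\\ \sqrt\nu\,W&I\end{pmatrix},\qquad \lambda_*=\begin{pmatrix}\ell\\0\end{pmatrix},\qquad b=-G\lambda_*.$$

The matrix $W^TW=\xi^{-1}\sum_iq_iq_i^T$ does not depend on $\nu$. Thus $\|A\|\le1+O(\sqrt\nu)$ and $\|A^{-1}\|\le\nu^{-1/2}+O(1)$, so

$$\operatorname{cond}G\le(1+o(1))/\nu. \tag{14}$$

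For a working set $J$, let $t_i$ be the sum of $\Delta_{ij}$ over the unselected constraints $(i,j)$. In the minimization of Lemma 1, each selected auxiliary coordinate cancels its own row. The main part $u\in\mathbb R^s$ of the minimizer therefore minimizes

$$\|u\|^2+\sum_{i<s}t_i(q_i^Tu)^2\quad\text{subject to}\quad u_l=\ell_l\ \ (l\notin J). \tag{15}$$

The violations of the main constraints and of the unselected auxiliary constraints are

$$(r_1,\dots,r_s)^T=\nu\Bigl(u+\sum_{i<s}t_i(q_i^Tu)q_i\Bigr),\qquad r_{(i,j)}=\sqrt{\nu\Delta_{ij}}\;q_i^Tu. \tag{16}$$

*The order of selection.* We claim that in the list

$$1,\ (1,1),\dots,(1,n_1),\ 2,\ (2,1),\dots,(2,n_2),\ \dots,\ s \tag{17}$$

each constraint is a most violated one when exactly its predecessors have been selected.

Suppose that the main constraint $i$ is next. Then $t_l=0$ for $l<i$ and $t_l=1/\xi$ for $i\le l<s$. By (15), $u_l=0$ for $l<i$, and $q_l^Tu=\xi$ for $i\le l<s$. By (11) and (16), all remaining main constraints have violation $\nu F_i$. By (12) and (13), the remaining auxiliary constraints satisfy

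$$0<r_{(l,j)}\le\sqrt{\nu\Delta_{l1}}\;\xi\le\frac{\nu\bar F_l(\xi+\pi_l^2)}{(1-\xi)h_l}<\nu F_l\le\nu F_i. \tag{18}$$

Thus constraint $i$ is most violated. By (6), the squared error at this moment is $\nu F_iM_i$.

Suppose instead that $(i,j)$ is next, so that $t_i=t_{i,j-1}$. Now $u_i$ minimizes $u_i^2+t_i(h_i-\pi_iu_i)^2$, which gives $q_i^Tu=z_i(t_i)$. By (13), $r_{(i,j)}\ge\nu\bar F_i$. The other violations compare with it as follows.

- Later constraints of the same group have smaller violations, because $\Delta_{ij}$ decreases with $j$.
- The violations in later groups are unchanged. By (18), they are below $\nu F_i<\nu\bar F_i$.
- By (11) and (16), the main constraints $l>i$ have a common violation. By (6), it equals the squared error divided by $M_{i+1}$. The error does not increase with $J$, so this violation lies between $0$ and $\nu F_iM_i/M_{i+1}=\nu\bar F_i$.

This proves the claim. To remove ties, multiply the $k$-th constraint of (17) by $\vartheta^k$, with $\vartheta<1$ close to one. This changes neither the points $x_J$ nor the support of the multiplier, and it changes the condition number arbitrarily little. Algorithm 1 must now follow (17), and by Lemma 1 it cannot stop before the end.

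*Counting.* The cost is $s+\sum_in_i$, and

$$\lim_{\xi\to0}\lim_{\nu\to0}\ \nu\sum_{i<s}n_i=\sum_{i<s}\Bigl(\frac{\ell_iM_{i+1}}{Q_i}\Bigr)^2.$$

For $\ell_i=\varrho^i$ with $0<\varrho<1$, the summand tends to $\varrho^2(1+\varrho)^2$ as $s-i\to\infty$. Choose $\varrho$ close to one, then $s=s_0$ large, and then $\xi$ small. By (14), for every sufficiently large $\kappa$ we obtain a problem with $s_0$ nonzero multipliers, condition number at most $\kappa$, and cost at least $(4-\epsilon/2)s_0\kappa$.

For larger $s$, take the orthogonal sum of $\lfloor s/s_0\rfloor$ copies. The condition number is unchanged, and Algorithm 1 interleaves its runs on the copies. The costs add up to at least $(4-\epsilon)s\kappa$ once $s$ is large. □

## 6 Conclusion

Under the assumptions of [7], an SQP method that keeps the most violated constraints can converge to a KKT point only if it keeps as many constraints as that point has nonzero multipliers. On the model subproblem, finding those constraints costs the best deterministic subspace method exactly $\min\{m,\lfloor s(\kappa+1)^2/(4\kappa)\rfloor\}$ gradients in the worst case. Selection by accumulated squared violation attains this number, while accumulating the most violated constraints can asymptotically cost sixteen times as much.

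Our upper bounds concern a single quadratic subproblem, and we have not analyzed a complete nonlinear method built on Algorithm 2. That analysis and the exact constant for randomized methods remain open.
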